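\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Adaptive Approximation by Gaussians in Time Polynomial in the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper bounds the cost of finding an adaptive approximation by Gaussians, the task on which the interpolative lattice method of option pricing spends most of its time. Let $f\in L^2(\mathbb{R}^d)$ have norm at most one and lie within $\varepsilon$ of a sum of normalized Gaussians whose absolute coefficients add up to $K$. Centers, covariance matrices and signs are arbitrary. Suppose that $f$ can be evaluated at chosen points, and that $f^2\le Hw$ for a density $w$ that can be evaluated and sampled. A randomized algorithm finds a sum of Gaussians within $\varepsilon+\delta$ of $f$ in time polynomial in $d$ and $H$, with an absolute exponent, and quasi-polynomial in $K/\delta$. The number of terms is quasi-polynomial in $K/\delta$ and independent of $d$. The algorithm yields prices, with lower and upper bounds, for Bermudan options with bounded payoffs in the Black--Scholes model, provided that their value functions admit such approximations.
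\end{abstract}

\begin{quotation}
Although this may seem a paradox, all exact science is dominated by the idea of approximation.

Bertrand Russell, ``The Scientific Outlook''
\end{quotation}

\section{Introduction}

Adaptive approximation is attractive for options on many assets because the number of terms need not grow with the number of factors. Kargin (2005) built a lattice method on this observation. At each exercise date the value function is replaced by a sum of Gaussians, which can be carried back to the previous date in closed form. His theorem says that if a function is within $\varepsilon$ of a sum of Gaussians of total weight $K$, then $n$ greedy steps approximate it with error $\varepsilon+O(K/\sqrt n)$ in any dimension.\footnote{The theorem extends Jones (1992). See also Barron (1993), Mallat and Zhang (1993), and Barron et al.\ (2008). For pricing with a basis fixed in advance see Longstaff and Schwartz (2001).}

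The theorem counts the steps but does not say what a step costs. Each one asks for the best of all Gaussians. With twenty assets this is a non-convex problem in 230 parameters, and its objective is nearly flat almost everywhere. Already for five assets Kargin reports about two hours of computation, spent mainly on this search. He also leaves open the error made by working with finitely many function values.

Has the curse of dimensionality simply moved into the search? We show that it has not, provided that we may choose where to evaluate the function and can sample from a density that dominates its square. Error $\varepsilon+\delta$ is then reached at a cost of
\[
d^{\,C}\exp\left(\log^C(10K/\delta^2)\right),
\]
times a power of the constant of domination. Here $C$ is an absolute constant. The Gaussians need not be separated, their covariance matrices may be arbitrarily ill-conditioned, and the remainder of size $\varepsilon$ is arbitrary. The sum we find is longer than Kargin's, but its length does not depend on $d$. His length $O(K^2/\delta^2)$ can also be reached with a fixed power of $d$, at a cost exponential in a power of $K/\delta$.

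The central problem is to find a Gaussian that has only a small correlation with the function. Two ideas solve it. First, a test based on random rotations discards the sample points that are far from this Gaussian in its own, unknown, metric. Second, an integration by parts shows that near the Gaussian we can always either move closer to it or filter the function so that the correlation doubles. A sequence of widening windows connects the two.

Finding large correlations from chosen function values goes back to Goldreich and Levin (1989).\footnote{Tulsiani and Wolf (2014) treat quadratic phases over the field of two elements, a discrete analogue of our problem. For bounds on sample size that leave the search aside see Niyogi and Girosi (1999).} In the continuous setting, Diakonikolas et al.\ (2023) approximate by functions of a few linear forms, under a known normal measure, in time $d^C\exp(\delta^{-C})$. We use their device of smoothing a function and diagonalizing the Gram matrix of its derivatives. In our problem every term may depend on all directions, and there is no reference normal measure.

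From samples alone, Ivkov and Kothari (2022) locate a normal component of weight $\alpha$ in time $d^{\,\mathrm{poly}(1/\alpha)}$, up to total variation distance $1-\exp(-\alpha^{-C})$. The statistical query bounds of Diakonikolas, Kane, and Stewart (2017) indicate that the exponent of $d$ must grow in that model. When values of the density are also available, our method needs time $d^C\exp(\log^C(1/\alpha))$ and reaches distance $1-\alpha/32$. Arulandu et al.\ (2026) study a quantum counterpart of the search, in which the data are copies of a state. The pattern ``either finish or amplify the correlation'' comes from the stabilizer bootstrapping of Chen et al.\ (2024). Rotation invariance is the classical Kac--Bernstein property, which Girardi et al.\ (2025) and Bri\"et et al.\ (2026) use to test whether a quantum state is Gaussian.

Section~2 states the problem. Section~3 describes the algorithm and gives the main theorems. Sections~4 and~5 analyze the local and the global parts of the search. Section~6 applies the results to options, and Section~7 lists what remains open.

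\section{Approximation and Search}

By a \emph{Gaussian} we mean a function $\phi=\sqrt q$, where $q$ is a non-degenerate normal density on $\mathbb{R}^d$. Thus $\|\phi\|=1$ in $L^2(dx)$. The mean, covariance and precision (inverse covariance) of $\phi$ are those of $q$. Let $\mathcal{B}_K$ be the set of finite or infinite sums $\sum a_i\phi_i$ of Gaussians with $\sum|a_i|\le K$.

What must we know about the function $f$? Values alone are not enough. A narrow Gaussian, cut off outside a ball and put at an unknown place, vanishes at every point we are likely to try. So we also need a distribution from which to draw grid points. We say that $f\neq 0$ has \emph{overhead} $H$ if we can evaluate $f$, can evaluate and sample a probability density $w$, and know $H$ and a number $a$ such that
\[
f^2\le aw,\qquad a\le H\|f\|^2 .
\]
Rejection sampling then gives a point with density $f^2/\|f\|^2$ in at most $H$ draws on average.

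Cost is the number of evaluations, random draws and operations on real numbers. Standard matrix factorizations have polynomial cost. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. Throughout, $0<\tau\le 1/10$, $L=\log(1/\tau)$, and $0<\beta\le1/10$. To \emph{guess} is to choose uniformly from a finite set or a ball, and the chance of a right guess is counted in the probability of success. A run that exceeds its cost bound or meets an undefined operation returns an arbitrary answer. Monte Carlo estimates are made reliable by taking medians of means.

Let $\phi$ and $\psi$ have means $\mu,m$ and covariances $\Sigma,\Omega$, and let $\lambda_j$ be the eigenvalues of $\Omega^{-1}\Sigma$. Write $|x|_A^2=x^{\top}Ax$. Integration gives
\begin{equation}
D(\phi,\psi):=-\log\ip{\phi}{\psi}
=\tfrac14|\mu-m|^2_{(\Sigma+\Omega)^{-1}}+\tfrac12\sum_j\log\cosh\left(\tfrac12\log\lambda_j\right). \label{D}
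\end{equation}
The quantity $\rho(\Sigma,\Omega)=(\sum\log^2\lambda_j)^{1/2}$ is a metric on positive definite matrices, invariant under inversion and congruence (Bhatia 2007, Chapter~6). The last term in (\ref{D}) is at most $\rho^2/16$, and conversely $\rho\le C(1+D)$.

Let $\gamma$ be the standard normal density. We use two forms of hypercontractivity (O'Donnell 2014, Chapters 9--11). If $X,X'$ are jointly normal standard vectors with cross-covariance $\alpha I$, then
\begin{equation}
E|u(X)u(X')|\le\|u\|^2_{L^{1+|\alpha|}(\gamma)}. \label{hyper}
\end{equation}
Also, $\|Q\|_{L^r(\gamma)}\le r\|Q\|_{L^2(\gamma)}$ for $r\ge2$ and every polynomial $Q$ of degree at most two.

\section{Outline of Algorithm}

The algorithm builds a sum $g$ as follows.

1) Start with $g=0$.

2) Search, many times independently, for a Gaussian correlated with the residual $r=f-g$. One search has three stages.

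\qquad a) Draw points with density proportional to $r^2$, filter them by a rotation test, and compute their mean and covariance.

\qquad b) Refine this estimate by looking at $|r|$ through widening windows.

\qquad c) Finish with a local search.

3) If a candidate is noticeably correlated with $r$, add a small multiple of it to $g$. Failing that, shrink $g$ if $\ip{r}{g}$ is noticeably negative. Return to 2) after either change. Otherwise stop.

In Theorems \ref{main} and \ref{exact} and their corollaries we assume that $\|f\|\le1$, that $f$ can be evaluated, and that $f^2\le Hw$, where $H\ge 1$ is known and the density $w$ can be evaluated and sampled.

\begin{theorem}
\label{main} Let $K\ge1$, $0<\delta\le1$ and $L=\log(10K/\delta^2)$. At cost $(dH\log(1/\beta))^C\exp(L^C)$ the algorithm returns a linear combination $g$ of at most $\exp(CL^2)$ Gaussians such that, with probability at least $1-\beta$,
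\begin{equation}
\|f-g\|^2+\|g-v\|^2\le\|f-v\|^2+\delta^2\qquad\text{for all }v\in\mathcal{B}_K. \label{proj}
\end{equation}
\end{theorem}

\begin{corollary}
If $f$ is within $\varepsilon$ of $\mathcal{B}_K$, then on the same event $\|f-g\|\le\varepsilon+\delta$.
\end{corollary}

The second term on the left of (\ref{proj}) will keep errors from multiplying over exercise dates. The theorem rests on the following property of a single search.

\begin{theorem}
\label{search} Let $f$ have overhead $H$. One search costs $(dH)^C\exp(L^C)$ and returns two Gaussians $\psi$ and $\psi'$. For every Gaussian $\phi$ with $|\ip{f}{\phi}|\ge\tau\|f\|$, with probability at least $\exp(-L^C)$,
\[
\ip{\phi}{\psi}\ge\tau/4\qquad\text{and}\qquad|\ip{f}{\psi'}|\ge e^{-CL^2}\|f\|.
\]
\end{theorem}

Remark: Suppose that a density $p$ can be evaluated and sampled, and that $p\ge\alpha q$ with $q$ normal and $\alpha\le 1/100$. Take $f=\sqrt p$ and $\tau=\sqrt\alpha$. Repeated searches give a list that is likely to contain a normal density within total variation distance $\sqrt{1-\alpha/16}\le1-\alpha/32$ of $q$. This is the bound quoted in the Introduction.

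At a higher cost in the accuracy, the greedy step itself can be carried out.

\begin{theorem}
\label{exact} At cost $(dH\log(1/\beta))^C\exp(\tau^{-C})$ we can find a Gaussian $\psi$ such that, with probability at least $1-\beta$, $|\ip{f}{\psi}|\ge\sup_\phi|\ip{f}{\phi}|-\tau$. The supremum is over all Gaussians.
\end{theorem}

\begin{corollary}
\label{short} Let $K\ge 1$, $0<\delta\le 1$, and let $f$ be within $\varepsilon$ of $\mathcal{B}_K$. At cost $(dH\log(1/\beta))^C\exp((2K/\delta)^C)$ we can find, with probability at least $1-\beta$, an element of $\mathcal{B}_K$ with at most $\lceil32K^2/\delta^2\rceil$ terms that is within $\varepsilon+\delta$ of $f$.
\end{corollary}

Theorem \ref{search} is proved in Sections 4 and 5. The other results are deduced from it, here and at the end of Section~4.

\textbf{Proof of Theorem \ref{main}}: Put $\tau=\delta^2/(10K)$ and $4\eta=\tau e^{-CL^2}$, with the constant of Theorem \ref{search}. As long as $\|r\|\le1$, the variable $r(X)/\psi(X)$ with $X\sim\psi^2$ has mean $\ip{r}{\psi}$ and variance at most one. We use it to estimate within $\eta$ the numbers $\ip{r}{\psi'}$ for all candidates $\psi'$, and also $\ip{r}{g}$.

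If a candidate has an estimate of absolute value at least $3\eta$, add $\pm\eta\psi'$ to $g$, with the sign of the estimate. Then $\|r\|^2$ falls by at least $3\eta^2$. Otherwise, if the estimate of $\ip{r}{g}$ is at most $-3\eta$, multiply $g$ by $1-\eta/2$. Since $\|g\|\le2$, $\|r\|^2$ falls by at least $\eta^2$. Hence $\|r\|\le 1$ throughout, there are at most $\eta^{-2}$ changes, and $g=\sum a_i\psi_i$ has $\sum|a_i|\le1/\eta$. By the Cauchy--Schwarz inequality,
\begin{equation}
r^2\le2Hw+2\Big(\sum|a_i|\Big)\sum|a_i|\psi_i^2. \label{dom}
\end{equation}

Suppose that $|\ip{r}{\phi}|>\tau$ for some Gaussian $\phi$. Then $\|r\|>\tau$, and by (\ref{dom}) $r$ has overhead $(2H+2\eta^{-2})/\tau^2$. By Theorem \ref{search}, $\exp(L^C)\log(1/\beta)$ searches produce a candidate with $|\ip{r}{\psi'}|\ge4\eta$, except with probability $\beta\eta^2/4$. So with probability at least $1-\beta$ all estimates are correct and the algorithm stops with
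\[
\sup_\phi|\ip{r}{\phi}|\le\tau,\qquad\ip{r}{g}\ge-4\eta\ge-\tau .
\]
For $v\in\mathcal{B}_K$ we then have
\[
\|f-g\|^2+\|g-v\|^2-\|f-v\|^2=2\ip{r}{v-g}\le2(K+1)\tau\le\delta^2 .
\]
QED.

\section{Local Search}

This section treats the case in which we already hold a Gaussian at a moderate distance from the unknown one.

\begin{proposition}
\label{local} Let $f$ have overhead $H$, and let $\phi$ be a Gaussian with $|\ip{f}{\phi}|\ge\tau\|f\|$. Suppose we are given $\Lambda\ge L$ and a Gaussian $\psi_0$ with $D(\phi,\psi_0)\le\Lambda$. At cost $(dH)^C\exp(\Lambda^C)$, and with probability at least $\exp(-\Lambda^C)$, we can find Gaussians $\psi,\psi'$ with
\[
\ip{\phi}{\psi}\ge\tau/4,\qquad|\ip{f}{\psi'}|\ge(\tau/\Lambda)^{CL}\|f\|.
\]
\end{proposition}

The first bound does not depend on $\Lambda$. For this reason the proposition can be used repeatedly in Section~5 without loss of accuracy.

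The search keeps a current Gaussian $\psi$ with $D(\phi,\psi)\le\Lambda$ and works in affine coordinates in which $\psi^2=\gamma$. Division by $\psi$ is an isometry of $L^2(dx)$ onto $L^2(\gamma)$. Put $h_*=f/\psi$ and $\chi=\phi/\psi$. For functions denoted by $h$ or $\chi$, norms, scalar products and the mean $Eh$ refer to $\gamma$.

Let $N=x\cdot\nabla-\Delta$. This operator multiplies a Hermite polynomial by its degree, and we set $N^{-1}=0$ on constants. Let $\mathcal{P}$ be the Euclidean space of pairs $u=(m,G)$ of a vector and a symmetric matrix, with $|u|^2=|m|^2+\|G\|_F^2$. Define
\[
R_u=\sum_im_i\partial_i+\sum_{i,j}G_{ij}\partial_i\partial_j,\qquad S_u=R_uN^{-1}.
\]
We have $E|\nabla h|^2+E\|\nabla^2h\|_F^2=\|Nh\|^2$. So for an orthonormal basis $\{e\}$ of $\mathcal{P}$,
\begin{equation}
\sum_e\|R_eh\|^2=\|Nh\|^2,\qquad\sum_e\|S_eh\|^2\le\|h\|^2 . \label{trace}
\end{equation}
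In particular $\|S_uh\|\le|u|\,\|h\|$.

Let $\phi$ have mean $\mu$ and covariance $\Sigma$, with eigenvalues $\lambda_j$. Then $\phi\psi/\ip{\phi}{\psi}$ is the normal density with mean $v$ and covariance $I+B$, where
\[
v=(I+\Sigma)^{-1}\mu,\qquad B=(\Sigma-I)(\Sigma+I)^{-1}.
\]
The pairs $\theta=(v,B)$ with $-I\prec B\prec I$ parametrize all Gaussians, and (\ref{D}) becomes
\begin{equation}
D(\phi,\psi)=\tfrac12v^\top(I-B)^{-1}v-\tfrac14\log\det(I-B^2)\ \ge\ \tfrac14|\theta|^2 . \label{theta}
\end{equation}
Integration by parts shows that $Nh$ and $R_\theta h$ have the same mean under $\mathcal{N}(v,I+B)$ for every polynomial $h$. Applying this to $N^{-1}h$ and extending by continuity, we obtain the identity on which the search is based:
\begin{equation}
\ip{S_\theta h}{\chi}=\ip{h}{\chi}-\ip{\phi}{\psi}\,Eh,\qquad h\in L^2(\gamma). \label{key}
\end{equation}

By (\ref{D}), $\ip{\chi}{N\chi}=\frac14\big(|\mu|^2+\sum(\lambda_j+\lambda_j^{-1}-2)\big)\le e^{C\Lambda}$. Since $(1-e^{-x})^2\le x$, we can fix $\sigma=e^{-C\Lambda}$ so that
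\begin{equation}
\|\chi-e^{-\sigma N}\chi\|\le\tau/20 . \label{smooth}
\end{equation}
The search handles functions of the form
\begin{equation}
h=S_{z_l}\cdots S_{z_1}e^{-\sigma N}h_* , \label{form}
\end{equation}
which are stored as lists $z_1,\dots,z_l\in\mathcal{P}$.

\begin{lemma}
\label{estimate} Let $h,h'$ have the form (\ref{form}), with at most $n$ factors each and all $|z_i|\le b$, where $n,b\ge1$. For $0<\eta_0<1$ we can estimate $\ip{h}{h'}$ within $\eta_0\|f\|^2$, with probability $1-\beta$, at cost $(dH/\eta_0)^C(2nb/\sigma)^{Cn}\log(1/\beta)$. The same holds with $R$ in place of $S$.
\end{lemma}

\textbf{Proof}: Split each $z_i$ into its vector and matrix parts, and use $\partial_iN=(N+1)\partial_i$. Then $h$ is a sum of $2^l$ terms
\begin{equation}
\prod_{i=1}^l(N+c_i)^{-1}\;p(\partial)\,e^{-\sigma N}h_*,\qquad c_i\ge1, \label{terms}
\end{equation}
where $p$ is a product of $l$ linear or quadratic forms, of total degree $k\le2n$. With $R$ in place of $S$ the factors $(N+c_i)^{-1}$ are absent. Each such factor is $c_i^{-1}$ times the average of $e^{-tN}$ over an exponential time $t$. For independent standard normal vectors $Z,Z'$, Mehler's formula and integration by parts give
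\[
p(\partial)e^{-\sigma N}h_*(x)=(e^{2\sigma}-1)^{-k/2}\,E\Big[h_*\big(e^{-\sigma}x+\sqrt{1-e^{-2\sigma}}\,Z\big)\operatorname{Re}p(Z+iZ')\Big].
\]
Every factor of $p(Z+iZ')$ has mean zero and $L^2$ norm at most $Cb$, whatever the dimension. Its $L^r$ norm is therefore at most $Crb$.

It follows that $\ip{h}{h'}$ is a sum of at most $4^n$ expectations $E[h_*(X)h_*(X')\Xi]$. Given the exponential times, $X$ and $X'$ are standard normal with correlation in $[0,e^{-2\sigma}]$, and by H\"older's inequality $\|\Xi\|_r\le(Crnb/\sigma)^{2n}$. By (\ref{hyper}), $\|h_*(X)h_*(X')\|_s\le\|f\|^2$ for $s=2/(1+e^{-2\sigma})$. The conjugate exponent $r$ is at most $C/\sigma$. So replacing $\Xi$ by zero where $|\Xi|>\Xi_0$ causes a bias of at most $\|f\|^2\|\Xi\|_{2r}^2/\Xi_0$. This is small enough for $\Xi_0=(2nb/\sigma)^{Cn}/\eta_0$.

Now draw $X$ from $w$, draw the other variables from their conditional law given $X$, and use the weight $\gamma(X)/w(X)$. Since $\gamma h_*^2/w=f^2/w\le H\|f\|^2$, the estimator has second moment at most $H\Xi_0^2\|f\|^4$. QED.

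\textbf{Proof of Proposition \ref{local}}: Start with $\psi=\psi_0$ and $h=e^{-\sigma N}h_*$. By (\ref{smooth}),
\begin{equation}
|\ip{h}{\chi}|\ge\tfrac{\tau}{2}\max\{\|h\|,\|f\|\}, \label{inv}
\end{equation}
and this inequality will be maintained.

At each step consider the matrix $M$ on $\mathcal{P}$ defined by $u^\top Mu=\|S_uh\|^2/\|h\|^2$. By (\ref{trace}) its trace is at most one. Put $\eta=(\tau/128)^2/(8\Lambda)$. Lemma \ref{estimate} gives, with probability at least $1/2$, a positive semidefinite $\widehat M$ within $\eta$ of $M$ in trace norm. Let $\Pi$ project onto the eigenvectors of $\widehat M$ with eigenvalues above $\eta$. Its rank is at most $2/\eta$. Since $|\theta|^2\le4\Lambda$,
\begin{equation}
\|S_\theta h-S_{\Pi\theta}h\|\le\sqrt{2\eta}\,|\theta|\,\|h\|\le\tfrac{\tau}{128}\|h\|. \label{pca}
\end{equation}
The search guesses which of three cases holds.

\emph{Case 1:} $\ip{\phi}{\psi}|Eh|\ge\frac12|\ip{h}{\chi}|$. The search stops. By (\ref{inv}), $\ip{\phi}{\psi}\ge\tau/4$ and $|Eh|\ge\tau\|f\|/4$.

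\emph{Case 2:} Case 1 fails and $\|S_\theta h\|\ge\|h\|/128$. We move $\psi$ towards $\phi$. Draw $u=(m,G)$ from $\mathcal{N}(0,\widehat M)$. Since $\theta^\top\widehat M\theta\ge c$, with probability at least $c$ we have $|u|\le C$ and $|u\cdot\theta|\ge c$. Put $\theta^+=(v,B+vv^\top)$, so that $u\cdot\theta^+=u\cdot\theta+v^\top Gv$. Either $|u\cdot\theta^+|\ge c$, or $|Gv|\ge c/\sqrt\Lambda$. In the second event replace $u$ by $(G\xi,0)$ with $\xi$ standard normal. After guessing the event and a sign, and normalizing, we hold with probability at least $c$ a unit vector $u=(m,G)$ with $u\cdot\theta^+\ge c/\sqrt\Lambda$.

Let $Q(x)=m\cdot x+x^\top Gx-\operatorname{tr}G$. Its mean under $\mathcal{N}(v,I+B)$ is $u\cdot\theta^+$. For $0\le s\le1/8$, diagonalizing $G$ gives $\|\psi e^{sQ}\|\le e^{Cs^2}$. By Jensen's inequality the Gaussian $\psi_s=\psi e^{sQ}/\|\psi e^{sQ}\|$ satisfies
\[
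D(\phi,\psi_s)\le D(\phi,\psi)-s\,u\cdot\theta^++Cs^2 .
\]
With $s$ a small multiple of $1/\sqrt\Lambda$, the distance falls by at least $c/\Lambda$. Replace $\psi$ by $\psi_s$, and restart from $h=e^{-\sigma N}h_*$ in the new coordinates.

\emph{Case 3:} Neither of the above. We double the correlation. By (\ref{key}), (\ref{inv}) and (\ref{pca}),
\[
|\ip{S_{\Pi\theta}h}{\chi}|\ge\tfrac14|\ip{h}{\chi}|,\qquad\|S_{\Pi\theta}h\|\le\tfrac1{64}\|h\|,\qquad|\theta|\ge\tfrac{\tau}{4}.
\]
Draw a standard normal $z\in\mathcal{P}$ and write $z=t\theta+z'$ with $z'\perp\theta$. With probability at least $e^{-C\Lambda}$ we have $32\le t\le64$. Independently, with probability at least $\frac12-\frac19-\frac19$, the following three statements hold: $\ip{S_{\Pi z'}h}{\chi}\ip{S_{\Pi\theta}h}{\chi}\ge0$, $\|S_{\Pi z'}h\|\le3\|h\|$, and $|\Pi z'|\le3\sqrt{2/\eta}$. The first uses the symmetry of $z'$. The others use Markov's inequality, with (\ref{trace}) and the rank of $\Pi$. On these events
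\[
|\ip{S_{\Pi z}h}{\chi}|\ge8|\ip{h}{\chi}|,\qquad\|S_{\Pi z}h\|\le4\|h\|,\qquad|\Pi z|\le b:=C\sqrt\Lambda/\tau .
\]
Replace $h$ by $S_{\Pi z}h$. Then (\ref{inv}) persists and $|\ip{h}{\chi}|/\|h\|$ at least doubles.

This ratio cannot exceed one, and $D$ cannot be negative. So in a run whose steps all succeed, Case~3 occurs at most $CL$ times in a row, and Case~2 occurs at most $C\Lambda^2$ times. Each step succeeds with probability at least $e^{-C\Lambda}$. Thus we stop in Case~1 with probability at least $\exp(-C\Lambda^3L)$. Lemma \ref{estimate} with $n=CL$ and $\eta_0=(\tau/(d\Lambda))^C$ bounds the cost.

It remains to find $\psi'$. For small $u=(m,G)$ let $q_u$ be the density of $\mathcal{N}(m,I+2G)$, and put $\Phi(u)=\int h_*q_u\,dx$. By the heat equation, $\partial_{u_1}\cdots\partial_{u_l}\Phi(0)=E[R_{u_1}\cdots R_{u_l}h_*]$, with derivatives of $h_*$ in the weak sense. Take means in (\ref{terms}) and use $|Eh|\ge\tau\|f\|/4$. For some choice of $u_i$ as the vector or the matrix part of $z_i$, this mixed derivative is at least $2^{-l}\tau\|f\|/4$ in absolute value. By polarization, for some signs in $u=(lb)^{-1}\sum\pm u_i$, the $l$th Taylor coefficient of $F(\zeta)=\Phi(\zeta u)$ is at least $(2lb)^{-l}\tau\|f\|/4$ in absolute value. (If $l=0$, take $u=0$.) Guess the parts and the signs.

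In an eigenbasis of $G$ the ratio $q_{\zeta u}/\gamma$ is a product of one-dimensional factors. For complex $|\zeta|\le c_1$, a small absolute constant, each factor has mean one and squared norm at most $1+C(m_j^2+G_{jj}^2)$. Since $|u|\le1$, the product has norm at most $C$ in $L^2(\gamma)$. So $F$ is holomorphic and bounded by $C\|f\|$ in this disc. By Cauchy's estimate, $|F|\ge(\tau/\Lambda)^{CL}\|f\|$ somewhere on $|\zeta|=c_1/2$.

By the two-constant theorem (Ransford 1995, Section 4.3), a holomorphic function bounded by $1$ in the disc and by $s\le 1$ on the segment $[-c_1/2,c_1/2]$ is bounded by $s^c$ for $|\zeta|\le c_1/2$. Hence the same lower bound on $|F|$, with a larger $C$, holds at a point of the segment. There $|F'|\le C\|f\|$, so a uniform $\zeta$ attains half of this bound with probability at least $(\tau/\Lambda)^{CL}$. Finally, $F(\zeta)=\ip{f}{q_{\zeta u}/\psi}$, and $q_{\zeta u}/\psi$ is a Gaussian $\psi'$ multiplied by a factor at most $C$. QED.

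\textbf{Proof of Theorem \ref{exact}}: We may assume that the supremum exceeds $\tau$, so $f$ has overhead $H/\tau^2$. Fix $\phi$ within $\tau/8$ of the supremum. With probability $\exp(-L^C)$, Theorem \ref{search} gives $\psi$ with $D(\phi,\psi)\le\Lambda-1$, where $\Lambda=L+4$. Use the coordinates of $\psi$, and write $\phi_\theta$, $\chi_\theta$ and $D(\theta)$ for the objects with parameter $\theta$. By (\ref{theta}), $D(\theta)$ is convex. The convex set $\mathcal{C}=\{D\le\Lambda\}$ lies in the ball of radius $2\sqrt\Lambda$ and contains a ball of radius $\tau^C$ around the parameter $\theta_0$ of $\phi$.

Let $h=e^{-\sigma N}h_*$ and let $\Psi(\theta)$ be the mean of $h$ under $\mathcal{N}(v,I+B)$. By (\ref{smooth}), $\ip{f}{\phi_\theta}$ is within $\tau/20$ of $e^{-D(\theta)}\Psi(\theta)$ on $\mathcal{C}$. The derivative of $\Psi$ in the direction $(m,G)$ is $e^{D(\theta)}\ip{R_{(m,G/2)}h}{\chi_\theta}$. By (\ref{trace}), the quadratic form $\|R_{(m,G/2)}h\|^2$ has trace at most $\sigma^{-2}\le\tau^{-C}$. Estimate and diagonalize it as above. We obtain a projection $\Pi$ of rank at most $\tau^{-C}$ and a number $s\ge\tau^C$ such that $|\Psi(\theta)-\Psi(\theta_0)|\le\tau/20$ whenever $\theta\in\mathcal{C}$ and $|\Pi(\theta-\theta_0)|\le s$.

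Guess a point $y$ within $s/4$ of $\Pi\theta_0$. This succeeds with probability at least $\exp(-\tau^{-C})$. By the ellipsoid method, minimize $D$ to accuracy $\tau/20$ over $\theta\in\mathcal{C}$ with $|\Pi\theta-y|\le s/2$. The result satisfies $|\ip{f}{\phi_\theta}|\ge|\ip{f}{\phi}|-\tau/5$. Repeat the whole procedure, estimate the correlations of the results within $\tau/4$, and keep the best. QED.

\textbf{Proof of Corollary \ref{short}}: This is the usual relaxed greedy argument. Let $g_0=0$. Apply Theorem \ref{exact} to $(f-g_n)/(1+K)$, using (\ref{dom}), with $\tau=\delta^2/(20K^2)$. We get $s_n=\pm K\psi$ with $\ip{f-g_n}{s_n-v}\ge-\delta^2/4$ for all $v\in\mathcal{B}_K$. Put $g_{n+1}=(1-\lambda)g_n+\lambda s_n$ with $\lambda=2/(n+2)$. The numbers $e_n=\|f-g_n\|^2-\|f-v\|^2-\delta^2/2$ satisfy $e_{n+1}\le(1-\lambda)e_n+4K^2\lambda^2$. Hence $e_n\le16K^2/(n+2)$ for $n\ge 1$. QED.

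\section{Global Search}

We must now supply a starting point $\psi_0$ with $D(\phi,\psi_0)\le L^C$, knowing nothing about the position or the shape of $\phi$. Signs play no role here. Until the last lines of the section we replace $f$ by $|f|$, and for the analysis we scale it so that $p=f^2$ is a density. Thus $\ip{f}{\phi}\ge\tau$.

\begin{lemma}
\label{rough} At cost $(dH/\tau)^C$, and with probability at least $\tau^C$, we can find affine coordinates in which the mean $\mu$ and precision $A$ of $\phi$ satisfy
\begin{equation}
|\mu|+\|A-I\|_F+\|A^{-1}\|_{\mathrm{op}}\le\Theta:=\tau^{-C}. \label{coarse}
\end{equation}
\end{lemma}

\textbf{Proof}: Let $U$ be uniform on the group of orthogonal $14\times14$ matrices that fix the vector $(1,\dots,1)$. It acts on $z=(z_1,\dots,z_{14})\in(\mathbb{R}^d)^{14}$ by $(Uz)_i=\sum_jU_{ij}z_j$. This action commutes with affine changes of coordinates. It preserves Lebesgue measure and the product $\prod\phi(z_i)$. Let $\mathcal{U}$ denote averaging over $U$, which is an orthogonal projection. Put $F(z)=\prod f(z_i)$.

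Draw thirteen points $y=(y_1,\dots,y_{13})$ from $p$ and keep them fixed. Then repeatedly draw $x$ from $p$ and a fresh $U$, and accept $x$ with probability
\[
\min\{1,F(U(x,y))/F(x,y)\}.
\]
The new coordinates are those in which the accepted points have empirical mean $0$ and covariance $I$.

For the analysis we may assume $\phi^2=\gamma$. Let $\nu_y(E)$ be the probability that a trial is accepted with $x\in E$. Let $J=\{\tau\phi/4\le f\le4\phi/\tau\}$. The complement of $J$ contributes at most $\tau/2$ to $\ip{f}{\phi}$, so $\gamma(J)\ge\tau^2/4$. Let $\omega$ be the measure $\gamma^{\otimes13}$ restricted to $J^{13}$.

If $z$ and $Uz$ both lie in $J^{14}$, then $F(Uz)/F(z)\ge(\tau/4)^{28}$. For $z\sim\gamma^{\otimes14}$ this event has probability at least $\gamma(J)^{28}$, because $\mathcal{U}$ is also an orthogonal projection in $L^2(\gamma^{\otimes14})$ and fixes constants. Therefore
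\begin{equation}
\int\nu_y(J)\,d\omega(y)\ge\tau^C . \label{complete}
\end{equation}

Next we show that sets of small normal measure are rarely accepted. The density of $\nu_y$ is at most $f(x)\,\mathcal{U}F(x,y)/\prod f(y_i)$. Since $\|F\|=1$,
\[
\int\nu_y(E)\,d\omega(y)\le(4/\tau)^{13}\,\big\|\mathcal{U}\big(f1_E\otimes\phi^{\otimes13}\big)\big\| .
\]
The square of the last norm is the expectation of $u(X)u(X')$, where $u=f1_E/\phi$ and $X,X'$ have the random correlation $\alpha=U_{11}$. Given $\alpha$, inequality (\ref{hyper}) and H\"older's inequality bound it by $\gamma(E)^{(1-|\alpha|)/2}$. Now $\alpha=(1+13\xi)/14$, where $\xi$ is a coordinate of a uniform unit vector in $\mathbb{R}^{13}$ and has density $C(1-\xi^2)^5$. So $1-|\alpha|\le t$ has probability at most $Ct^6$. Consequently, for $s\ge 1$,
\begin{equation}
\int\nu_y(E)\,d\omega(y)\le\tau^{-C}s^{-3}\qquad\text{if }\gamma(E)\le2e^{-s}. \label{sound}
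\end{equation}

Let $Y=\log_+(p/\gamma)+(|x|^2/4-d)_+$. By Markov's inequality $\gamma(Y>2s)\le2e^{-s}$, so (\ref{sound}) gives $\iint Y^2d\nu_y\,d\omega\le\tau^{-C}$. Combine this with (\ref{complete}), and recall that $p\ge(\tau/4)^2\gamma$ on $J$. With probability at least $\tau^C$ the points $y$ satisfy
\[
\nu_y(J)\ge\tau^C,\qquad\int Y^2d\nu_y\le\tau^{-C}.
\]
Fix such $y$. Let $\nu$ be $\nu_y$ normalized, with mean $m$ and covariance $\Omega$. Its density is at most $\tau^{-C}p$. So its relative entropy with respect to $\gamma$ is at most $CL+\int Yd\nu\le\tau^{-C}$. The normal law has the largest entropy for given second moments, and hence
\[
|m|^2+\operatorname{tr}(\Omega-I-\log\Omega)\le\tau^{-C}.
\]
On $J$ the measure $\nu$ has mass at least $\tau^C$ and density at most $\tau^{-C}\gamma$. Half of this mass lies outside any slab whose width is a sufficiently high power of $\tau$, so $\Omega\succeq\tau^CI$. Thus $|m|+\|\Omega-I\|_F+\|\Omega^{-1}\|_{\mathrm{op}}\le\tau^{-C}$.

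Finally $\int|x|^4d\nu\le d^2\tau^{-C}$. By Chebyshev's inequality, the empirical moments after $d^2\tau^{-C}$ trials satisfy the same bounds with probability at least $1/2$. Changing coordinates gives (\ref{coarse}). QED.

From now on we use these coordinates. The lemma removes the dimension from the error, but leaves an error polynomial in $1/\tau$, which is too large for Proposition \ref{local}. Multiplying $f$ by a Gaussian window of precision $W$ changes the unknown precision to $A+W$. For large $W$ this matrix is known with small relative error. We shall widen the window step by step and correct the error after each step. Two elementary lemmas control the covariance and the mean.

\begin{lemma}
\label{matrix} Let $P,X$ be positive definite and $M$ symmetric. (a) If $M\succeq0$, then $\rho(P+M,X+M)\le\rho(P,X)$. (b) If $P+M\succeq P/2$ and $X+M\succeq(P+M)/3$, then $\rho(P+M,X+M)\le6\rho(P,X)$.
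\end{lemma}

\textbf{Proof}: Take $P=I$, and let $\lambda_j$ be the eigenvalues of $X$. By Ostrowski's theorem, a congruence $Y\mapsto TYT^\top$ multiplies the $j$th eigenvalue by a number between the extreme eigenvalues of $TT^\top$ (Horn and Johnson 1985, Theorem 4.5.9). So the eigenvalues of $(I+M)^{-1}(X+M)$ are $1+t_j(\lambda_j-1)$. In (a) we have $0<t_j\le1$. In (b) we have $0<t_j\le2$, and these eigenvalues are at least $1/3$. Comparing logarithms gives both claims. QED.

\begin{lemma}
\label{mean} Let $\phi$ be any Gaussian, with mean $\mu$ and precision $A$. Let $y$ be a point from $\phi^2$ observed with independent normal noise of precision $V$, and let $m$ be the posterior mean. Fix a matrix $\widehat A$ with $V\preceq2\widehat A$ and $\rho(\widehat A,A)\le\Lambda$, and let $s\ge1$. With probability at least $1-e^{-s}$ the following holds for every $\widehat m$. The Gaussian $\psi$ with precision $\widehat A$ and mean $\widehat\mu=\widehat m+\widehat A^{-1}V(\widehat m-y)$ satisfies
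\[
D(\phi,\psi)\le C|\widehat m-m|^2_{\widehat A}+C\Lambda^2s .
\]
\end{lemma}

\textbf{Proof}: Take $\widehat A=I$. From $(A+V)m=A\mu+Vy$ we get
\[
\widehat\mu-\mu=(I+V)(\widehat m-m)+(I-A^{-1})V(m-y).
\]
In (\ref{D}) this vector is measured by the matrix $\Gamma=(I+A^{-1})^{-1}\preceq I$. The first term has norm at most $3|\widehat m-m|$. The vector $V(m-y)$ is centered normal with covariance $(A^{-1}+V^{-1})^{-1}\preceq2\Gamma$. So the second term has expected squared $\Gamma$-norm at most $2\|(A-I)(A+I)^{-1}\|_F^2\le\Lambda^2$. The tail bound for the norm of a normal vector completes the proof. QED.

The next lemma describes one \emph{pass}. Its output is more accurate than its input.

\begin{lemma}
\label{pass} Assume (\ref{coarse}). Suppose we are given $\Lambda\ge L$ and positive definite $W,P$ with
\begin{equation}
W\preceq P\preceq3W,\qquad\rho(P,A+W)\le\Lambda . \label{input}
\end{equation}
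At cost $(dH)^C\exp(\Lambda^C)$, and with probability at least $\exp(-\Lambda^C)$, we can find $P^+\succeq W$ with $\rho(P^+,A+W)\le C_0L$. The constant $C_0$ is absolute. If we are also given $\widehat A$ with $\widehat A\preceq W\preceq2\widehat A$ and $\rho(\widehat A,A)\le\Lambda$, we can find in addition a Gaussian $\psi_0$ with $D(\phi,\psi_0)\le C\Lambda^3$.
\end{lemma}

\textbf{Proof}: Draw one point from $p$ and observe it $n=\lceil C\Lambda\rceil$ times with independent normal noise. The observations $y_1,\dots,y_n$ have noise precisions $V_1=W$ and $V_i=2^{i-2}W$ for $i\ge2$.\footnote{The resulting posterior distributions are a discrete form of the stochastic localization of Eldan (2013). We traverse them backwards.} Put $W_i=V_1+\dots+V_i=2^{i-1}W$ and
\[
f_i(x)=f(x)\exp\Big(-\tfrac14\sum_{j\le i}|x-y_j|^2_{V_j}\Big).
\]
Let $\phi_i$ be the Gaussian proportional to $\phi$ times the same window. It has precision $A+W_i$ and some mean $m_i$. By Lemma \ref{matrix}(a), the known matrices $P_i=P-W+W_i$ satisfy $\rho(P_i,A+W_i)\le\Lambda$. Also $W_i\preceq P_i\preceq3W_i$. They do not depend on the observations.

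\emph{Good observations.} Let $\mathbb{P},\mathbb{Q},\mathbb{K}$ be the laws of the observations when the hidden point has density $f^2$, $\phi^2$ and $f\phi/\ip{f}{\phi}$ respectively. Let $p_i,q_i,k_i$ be the corresponding densities of $(y_1,\dots,y_i)$. Then
\[
\frac{\ip{f_i}{\phi_i}}{\|f_i\|}=\ip{f}{\phi}\frac{k_i}{\sqrt{p_iq_i}},\qquad\mathbb{K}(E)\le\frac{\sqrt{\mathbb{P}(E)\mathbb{Q}(E)}}{\tau}
\]
for every event $E$, the second relation by the Cauchy--Schwarz inequality. Under $\mathbb{K}$, the ratios $p_i/k_i$ and $q_i/k_i$ are positive martingales with mean one. With $\mathbb{K}$-probability at least $0.8$ both stay below $10$, and then
\begin{equation}
\ip{f_i}{\phi_i}\ge\tfrac{\tau}{10}\|f_i\|\qquad\text{for all }i. \label{good}
\end{equation}

Under $\mathbb{Q}$, given $y_1,\dots,y_i$, apply Lemma \ref{mean} to $\phi_i$, $y_{i+1}$ and $P_i$, for $1\le i<n$. If $\widehat A$ is given, apply it also to $\phi$, $y_1$ and $\widehat A$. Take $s=C\Lambda$. Further, put $\widehat m_n=(I+W_n)^{-1}\sum V_jy_j$. Then
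\[
(I+W_n)(\widehat m_n-m_n)=(A-I)(m_n-\mu)-\mu .
\]
Under $\mathbb{Q}$ the vector $m_n-\mu$ is centered with covariance at most $A^{-1}$. So by (\ref{coarse}) the right side has norm at most $\tau^{-C}$, except with $\mathbb{Q}$-probability $\tau^2/200$. Since $W\succeq P/3\succeq e^{-\Lambda}I/(3\Theta)$, our choice of $n$ then gives $|\widehat m_n-m_n|_{W_n}\le1$.

These exceptional events have total $\mathbb{Q}$-probability at most $\tau^2/100$, and so $\mathbb{K}$-probability at most $0.1$. The observations therefore avoid them and satisfy (\ref{good}) with $\mathbb{K}$-probability at least $0.7$. Under the actual law $\mathbb{P}$ this happens with probability at least $0.49\tau^2$. Fix such observations.

\emph{Removing one observation.} For $i=n-1,\dots,1$ we construct $\widehat m_i$ with
\begin{equation}
|\widehat m_i-m_i|^2_{W_i}\le CL . \label{track}
\end{equation}
From $\widehat m_{i+1}$, Lemma \ref{mean} gives a Gaussian $\psi_i$ of precision $P_i$ with $D(\phi_i,\psi_i)\le\Lambda':=C\Lambda^3$. To use Proposition \ref{local} we need a dominating density, and we obtain it by truncation.

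Take coordinates in which $\psi_i^2=\gamma$ and $\phi_i$ has a diagonal covariance, with variances $\lambda_j$ and means $\mu_j$. Since $A+W_i\succeq P_i/3$, all $\lambda_j\le3$. Comparison with (\ref{D}), factor by factor, shows that
\[
\int\Big(\frac{\phi_i}{\psi_i}\Big)^{5/2}\gamma\,dx=\prod_j\lambda_j^{-1/8}\Big(\frac{5-\lambda_j}{4}\Big)^{-1/2}\exp\frac{5\mu_j^2}{8(5-\lambda_j)}\le e^{C\Lambda'} .
\]
By H\"older's inequality, for every set $E$,
\begin{equation}
\|\phi_i1_E\|^2\le e^{C\Lambda'}\gamma(E)^{1/5}. \label{holder}
\end{equation}
By (\ref{good}), the set $E=\{f_i/\psi_i>\tau\|f_i\|/20\}$ has $\|\phi_i1_E\|\ge\tau/20$, and so $\gamma(E)\ge e^{-C\Lambda'}$. On the other hand $\gamma(f_i/\psi_i>t)\le\|f_i\|^2/t^2$. Hence, with probability at least $e^{-C\Lambda'}$, the value of $f_i/\psi_i$ at a point drawn from $\gamma$ equals $\|f_i\|$ up to a factor $e^{C\Lambda'}$. Multiplying this value by a further such factor, we get a known number $t$ with
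\[
e^{C_1\Lambda'}\|f_i\|\le t\le e^{C_2\Lambda'}\|f_i\|,
\]
where $C_1$ is as large as we wish. By (\ref{good}) and (\ref{holder}), the function $\widetilde f=\min\{f_i,t\psi_i\}$ satisfies $\ip{\widetilde f}{\phi_i}\ge\tau\|f_i\|/20\ge\tau\|\widetilde f\|/20$. It has overhead $e^{C\Lambda'}$ with respect to the density $\psi_i^2$.

Proposition \ref{local}, applied to $\widetilde f$, now returns a Gaussian whose distance $D$ from $\phi_i$ is at most $L+5$. Let $\overline m$ be its mean and $\Omega$ its covariance. Take coordinates in which $W_i=I$, so that $\Sigma_i=(A+W_i)^{-1}\preceq I$. By (\ref{D}),
\[
\rho(\Omega,\Sigma_i)\le CL,\qquad|\overline m-m_i|^2_{(I+\Omega)^{-1}}\le CL .
\]
The ordered eigenvalues $s_j$ of $\Omega$ do not exceed those of $\Sigma_i^{-1}\Omega$. Hence $\sum\log_+^2s_j\le CL^2$. The eigenvectors with $s_j>2$ thus span a space of dimension at most $CL^2$. The component of $\overline m-m_i$ in this space has norm at most $e^{CL}$, and the other component has squared norm at most $CL$. Guess the first component to within one, which succeeds with probability $e^{-CL^3}$. This gives (\ref{track}), with a constant that does not depend on the previous error.

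At $i=1$, replace each $s_j$ by $\min\{s_j,1\}$. This moves $\Omega$ by at most $CL$ in the metric $\rho$, and the inverse of the new matrix is $P^+$. If $\widehat A$ is given, Lemma \ref{mean} turns $\widehat m_1$ into $\psi_0$. There are fewer than $n$ steps, and each succeeds with probability at least $\exp(-\Lambda^C)$. QED.

\textbf{Proof of Theorem \ref{search}}: Apply Lemma \ref{rough}. Put $W^{(0)}=\Theta I$ and $P^{(0)}=(1+\Theta)I$. By (\ref{coarse}), $\rho(P^{(0)},A+W^{(0)})\le2$. Make passes with fresh random draws, and after pass number $k$ set
\[
W^{(k+1)}=\tfrac12P^+,\qquad P^{(k+1)}=P^+-W^{(k)}+W^{(k+1)} .
\]
Since $P^+\succeq W^{(k)}$, we have $W^{(k+1)}\preceq P^{(k+1)}\preceq3W^{(k+1)}$. Lemma \ref{matrix}(b), with $M=W^{(k+1)}-W^{(k)}$, gives $\rho(P^{(k+1)},A+W^{(k+1)})\le6C_0L$. So (\ref{input}) holds in every pass with the same $\Lambda=CL$.

Compare $W^{(k)}$ with the exact recursion $\overline W^{(k+1)}=\frac12(A+\overline W^{(k)})$, started at $\Theta I$. By Lemma \ref{matrix}(a) and the triangle inequality, $\rho(W^{(k)},\overline W^{(k)})\le C_0Lk$. Explicitly,
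\[
\overline W^{(k)}=a_kA+2^{-k}\Theta(I-A),\qquad a_k=1+2^{-k}(\Theta-1).
\]
Take the first $k$ with $2^k\ge2\Theta^3$, so that $k\le CL$ and $1\le a_k\le2$. By (\ref{coarse}), $\rho(\overline W^{(k)},a_kA)\le1$. Therefore $\widehat A=W^{(k)}/a_k$ satisfies $\rho(\widehat A,A)\le CL^2$.

One more pass, with $\Lambda=CL^2$, gives $\psi_0$ with $D(\phi,\psi_0)\le CL^6$. Apply Proposition \ref{local} to the original signed function, starting from $\psi_0$. There are at most $CL$ stages, each of cost $(dH)^C\exp(L^C)$ and conditional probability of success at least $\exp(-L^C)$. QED.

\section{Application}

We return to the interpolative lattice. Let $X_j\in\mathbb{R}^d$ be the logarithms of the asset prices at exercise dates $j=1,\dots,T$. As in the Black--Scholes model, $X_0$ is fixed and the increments are independent, normal and non-degenerate. The discounted payoffs $\pi_j$ take values in $[0,1]$ and can be evaluated. Write $\mathcal{E}_ju(x)=E[u(X_{j+1})\mid X_j=x]$. The value functions satisfy
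\[
V_j=\max\{\pi_j,\mathcal{E}_jV_{j+1}\},\qquad V_{T+1}=0,
\]
and the price is $V=EV_1(X_1)$.

We measure errors at date $j$ by $\|u\|_j^2=Eu(X_j)^2$. The basis functions are the exponentials of polynomials of degree at most two, normalized in this norm. They include all Gaussians, up to scale. If $w_j$ is the density of $X_j$, then $u\mapsto u\sqrt{w_j}$ is an isometry onto $L^2(dx)$ that takes the basis functions onto the Gaussians. So Theorem \ref{main} applies with $H=1$ to any function bounded by one.

Put $g_{T+1}=0$. For $j=T,\dots,1$ let $g_j$ be the approximation that Theorem \ref{main} gives for
\[
F_j=\max\{\pi_j,\min\{1,\mathcal{E}_jg_{j+1}\}\}.
\]
The function $\mathcal{E}_jg_{j+1}$ is known in closed form, so no simulation is nested. As in Kargin (2005), the approximations also provide two bounds. The lower bound $V_L$ is the value of exercising as soon as $\pi_j\ge\mathcal{E}_jg_{j+1}$. The upper bound is the dual bound of Rogers (2002) and Haugh and Kogan (2004),
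\[
V_U=E\max_{1\le j\le T}\,[\pi_j(X_j)-M_j],\qquad M_j=\sum_{i\le j}\big(g_i(X_i)-\mathcal{E}_{i-1}g_i(X_{i-1})\big).
\]

\begin{theorem}
\label{option} Suppose that each $V_j$ is within $\varepsilon$, in the norm $\|\cdot\|_j$, of a sum of basis functions whose absolute coefficients add up to at most $K$. Let $K$, $\delta$ and $L$ be as in Theorem \ref{main}, and put $\Delta=T(2\varepsilon+\delta)$. The functions $g_j$ can be computed at total cost $T(d\log(T/\beta))^C\exp(L^C)$. With probability at least $1-\beta$ they satisfy $\|g_j-V_j\|_j\le\Delta$ for all $j$, and
\[
|Eg_1(X_1)-V|\le\Delta,\qquad V-T\Delta\le V_L\le V\le V_U\le V+2\sqrt T\Delta .
\]
\end{theorem}

\textbf{Proof}: Use Theorem \ref{main} with $\beta/T$ at each date. Let $e_j=\|g_j-V_j\|_j$, and let $v_j$ be the sum in the assumption. Since $0\le V_{j+1}\le1$, we have $\|F_j-V_j\|_j\le e_{j+1}$. By (\ref{proj}),
\[
e_j\le\varepsilon+\|g_j-v_j\|_j\le\varepsilon+\|F_j-v_j\|_j+\delta\le e_{j+1}+2\varepsilon+\delta .
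\]
Hence $e_j\le\Delta$, which also bounds the error in the price.

The loss $V-V_L$ is the expected sum of $V_j-\mathcal{E}_jV_{j+1}$ over the dates before exercise and of $V_j-\pi_j$ at exercise. By the definition of the rule, each term is at most $|\mathcal{E}_j(g_{j+1}-V_{j+1})|$. So the loss is at most $T\Delta$.

Let $M^*$ be the martingale built from $V_j$ in place of $g_j$. Then $\pi_j(X_j)-M_j^*\le V$ for all $j$. By Doob's inequality,
\[
V_U-V\le E\max_j|M_j-M_j^*|\le2\Big(\sum e_j^2\Big)^{1/2}\le2\sqrt T\Delta .
\]
The inequality $V\le V_U$ follows from optional stopping. QED.

When does the assumption hold with $K$ independent of $d$? Here is one class of examples. Let $\mathcal{A}_K$ consist of the sums $\sum a_ie^{-Q_i}$ with $\sum|a_i|\le K$, where the $Q_i$ are non-negative polynomials of degree at most two. Its elements are bounded by $K$. It is preserved by $\mathcal{E}_j$, and $\mathcal{A}_K\mathcal{A}_{K'}\subset\mathcal{A}_{KK'}$. Suppose that each payoff is a $1$-Lipschitz function of $k$ elements of $\mathcal{A}_{K_0}$. Approximate these functions, and the maximum in the recursion, uniformly by polynomials. By induction, the assumption holds for every $\varepsilon>0$ with a $K$ that depends only on $k$, $K_0$, $T$ and $\varepsilon$.

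This $K$ may be very large, and we prove no bound on $K$ for rainbow options. Theorem \ref{option} says that when good expansions exist, expansions of nearly the same accuracy can be found.\footnote{If only a price at one point is wanted, Goldberg and Chen (2018) need no assumption on the value functions. Their cost is polynomial in $T$ for fixed accuracy and exponential in a power of the inverse accuracy. The lattice method returns a formula for each value function.}

\section{Conclusion}

Given function values and a dominating density, adaptive approximation by arbitrary Gaussians can be carried out at a cost that is a fixed power of the dimension and quasi-polynomial in $K/\delta$. The bound covers both the number of grid points and the search for the basis. In the interpolative lattice for bounded payoffs in the Black--Scholes model, the errors of the separate dates only add up.

The constants in the proofs are large, and the algorithm has not been tested numerically. It remains open whether the cost, and with it the number of terms, can be made polynomial in $K/\delta$ as well.

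\begin{thebibliography}{99}

\bibitem{a1} Arulandu, A., S. Chen, Z. Chen, J. Li, and E. Ma (2026). Finding Gaussian structure in bosonic states. arXiv:2610.06810.

\bibitem{a2} Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Transactions on Information Theory} 39, 930--945.

\bibitem{a3} Barron, A. R., A. Cohen, W. Dahmen, and R. A. DeVore (2008). Approximation and learning by greedy algorithms. \emph{Annals of Statistics} 36, 64--94.

\bibitem{a4} Bhatia, R. (2007). \emph{Positive Definite Matrices}. Princeton University Press.

\bibitem{a5} Bri\"et, J., D. Castro-Silva, M. Walter, and F. Witteveen (2026). Testing bosonic and fermionic Gaussian states with a constant number of copies. arXiv:2610.06794.

\bibitem{a6} Chen, S., W. Gong, Q. Ye, and Z. Zhang (2024). Stabilizer bootstrapping: A recipe for efficient agnostic tomography and magic estimation. arXiv:2408.06967.

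\bibitem{a7} Diakonikolas, I., D. M. Kane, V. Kontonis, C. Tzamos, and N. Zarifis (2023). Agnostically learning multi-index models with queries. arXiv:2312.16616.

\bibitem{a8} Diakonikolas, I., D. M. Kane, and A. Stewart (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{Proceedings of FOCS 2017}.

\bibitem{a9} Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geometric and Functional Analysis} 23, 532--569.

\bibitem{a10} Girardi, F., F. Witteveen, F. A. Mele, L. Bittel, S. F. E. Oliviero, D. Gross, and M. Walter (2025). Is it Gaussian? Testing bosonic quantum states. arXiv:2510.07305.

\bibitem{a11} Goldberg, D. A. and Y. Chen (2018). Polynomial time algorithm for optimal stopping with fixed accuracy. arXiv:1807.02227.

\bibitem{a12} Goldreich, O. and L. A. Levin (1989). A hard-core predicate for all one-way functions. \emph{Proceedings of STOC 1989}, 25--32.

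\bibitem{a13} Haugh, M. B. and L. Kogan (2004). Pricing American options: A duality approach. \emph{Operations Research} 52, 258--270.

\bibitem{a14} Horn, R. A. and C. R. Johnson (1985). \emph{Matrix Analysis}. Cambridge University Press.

\bibitem{a15} Ivkov, M. and P. K. Kothari (2022). List-decodable covariance estimation. arXiv:2206.10942.

\bibitem{a16} Jones, L. K. (1992). A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. \emph{Annals of Statistics} 20, 608--613.

\bibitem{a17} Kargin, V. (2005). Lattice option pricing by multidimensional interpolation. \emph{Mathematical Finance} 15, 635--647. Preprint, 2002.

\bibitem{a18} Longstaff, F. A. and E. S. Schwartz (2001). Valuing American options by simulation: A simple least-squares approach. \emph{Review of Financial Studies} 14, 113--147.

\bibitem{a19} Mallat, S. and Z. Zhang (1993). Matching pursuits with time-frequency dictionaries. \emph{IEEE Transactions on Signal Processing} 41, 3397--3415.

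\bibitem{a20} Niyogi, P. and F. Girosi (1999). Generalization bounds for function approximation from scattered noisy data. \emph{Advances in Computational Mathematics} 10, 51--80.

\bibitem{a21} O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.

\bibitem{a22} Ransford, T. (1995). \emph{Potential Theory in the Complex Plane}. Cambridge University Press.

\bibitem{a23} Rogers, L. C. G. (2002). Monte Carlo valuation of American options. \emph{Mathematical Finance} 12, 271--286.

\bibitem{a24} Tulsiani, M. and J. Wolf (2014). Quadratic Goldreich--Levin theorems. \emph{SIAM Journal on Computing} 43, 730--766.

\end{thebibliography}

\end{document}
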